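\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf A short proof of the optimality conditions for steady\\[1mm]
second grade fluids with Dirichlet boundary conditions}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We give a short proof of Arada's necessary optimality conditions for the
distributed control of a steady plane second grade fluid with Dirichlet boundary
conditions. The equation for the difference of two states is tested once with that
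difference and once with the adjoint state. No linearized equation is solved and the
control problem is not regularized. The argument also shows that the weak adjoint
state is unique.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Second grade fluids are viscoelastic fluids described by a viscosity $\nu>0$ and a
normal stress modulus $\alpha>0$. When such a fluid fills a bounded domain
$\Omega\subset\mathbb R^2$, adheres to the boundary $\Gamma$ and is driven by a
force $u$, its steady velocity $y$ and pressure $\pi$ solve
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\nu\Delta\mathbf y+\mathbf{curl}\,\sigma(\mathbf y)\times\mathbf y+\nabla\pi=\mathbf u
 &\mbox{in }\Omega,\\[1mm]
\dive\mathbf y=0&\mbox{in }\Omega,\\[1mm]
\mathbf y=0&\mbox{on }\Gamma.
\end{array}\right.
\end{equation}
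Here $\sigma(y)=y-\alpha\Delta y$, and boldface identifies a plane field $y$ with
$\mathbf y=(y_1,y_2,0)$. The existence of $H^3$ solutions goes back to Cioranescu and
Ouazar \cite{CO84}, who exploited the transport equation satisfied by
$\curl\sigma(y)$. Girault and Scott \cite{GS99} treated this quantity as a separate
unknown. The natural space for the force is
$H(\curl;\Omega)=\{u\in L^2(\Omega)\mid \curl u\in L^2(\Omega)\}$.

Given a target $y_d\in L^2(\Omega)$, a number $\lambda\ge0$ and a nonempty closed
convex set $U_{ad}\subset H(\curl;\Omega)$, Arada \cite{A15} studied the problem
$$
(P_\alpha)\ \left\{\begin{array}{ll}
\mbox{minimize}& J(u,y)=\tfrac12\|y-y_d\|_2^2+\tfrac\lambda2\|u\|_2^2\\[1mm]
\mbox{among}&(u,y)\in U_{ad}\times H^3(\Omega)\mbox{ solving (\ref{state}) with some }
\pi\in L^2(\Omega).
\end{array}\right.
$$
The main theorem of that paper, \cite[Theorem 2.2]{A15}, gives first order necessary
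conditions at an optimal control that is small in $H(\curl;\Omega)$. It is the theorem
reproved here. The two accompanying results of \cite{A15}, on the existence of
minimizers and on the limit $\alpha\to0$, are not reconsidered.

The difficulty is a loss of derivatives: the $H^3$ estimate for the linearized equation
requires a state in $H^4(\Omega)$, which is more than the controls provide. The proof
in \cite{A15} therefore begins with smoother controls. For these it establishes $H^4$
regularity, solvability of the linearized equation, a Lipschitz estimate in $H^3$ and
G\^ateaux differentiability of the state. It then introduces mollified and penalized
control problems, proves that they have minimizers, derives their optimality systems,
shows that the minimizers converge strongly, and passes to the limit. We know of no
other proof in the Dirichlet case. The works on Navier-slip conditions, such as
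\cite{AC15} and the recent \cite{K26}, also go through the linearized equation. In that
setting $H^2$ estimates for it are available \cite{AC15}.

None of these steps is needed below. Perturb the control by an amount $\rho$ and let
$d$ be the change in the state. Since (\ref{state}) is quadratic, $d$ satisfies the
linearized equation up to the single term
$\mathbf{curl}\,\sigma(\mathbf d)\times\mathbf d$. If we test with $d$, this term
vanishes and we find $\|d\|_{H^1}=O(\rho)$. If we test with an adjoint state in
$H^1(\Omega)$, it contributes at most a multiple of $\|d\|_{H^2}\|d\|_{W^{1,4}}$.
Because $d$ stays {\it bounded} in $H^3(\Omega)$, interpolation shows that this product
is $O(\rho^{1/2}\rho^{3/4})=o(\rho)$. This yields the derivative of the cost. The
computation applies to every weak adjoint state, so it also proves that there is only
one, a point left open in \cite[Section 6]{A15}.

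Differentiating a cost without differentiating the state is a known device; see Ito,
Kunisch and Peichl \cite{IKP08} for its use in shape optimization. For unsteady second
grade fluids with slip, Almeida, Chemetov and Cipriano \cite{ACC22} test the difference
of two states with the adjoint state in order to prove uniqueness of the optimal
control. They take the optimality system as known, and rely on an $H^2$ Lipschitz
estimate and an $H^2$ adjoint state. Our observation is that $H^1$ information on both,
combined with the $H^3$ bound, already controls the remainder. The preparatory facts in
Sections 3 and 4 are known, and we include their proofs so that no result of \cite{A15}
has to be assumed.

The paper is organized as follows. We state the theorem in Section 2 and collect the
properties of the nonlinear term in Section 3. Sections 4 and 5 treat the state and
adjoint equations, the new step being Proposition \ref{key}. Section 6 concludes the
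proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statement of the main result}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
As in \cite{A15}, the domain $\Omega$ is bounded and simply connected, with $\Gamma$ of
class $C^{2,1}$. The notion of weak adjoint state is also that of \cite{A15}, and is
recalled in Definition \ref{def_adj}.

\begin{theorem}\label{main}
There is a constant $\bar\kappa>0$, determined by $\Omega$ alone, with the following
property. If $(\bar u,\bar y)$ solves $(P_\alpha)$ and
\begin{equation}\label{small}
\bar\kappa\left(\|\bar u\|_2+\alpha\|\curl\bar u\|_2\right)<\nu^2,
\end{equation}
then the adjoint system
\begin{equation}\label{adjoint}
\left\{\begin{array}{ll}
-\nu\Delta\bar{\mathbf p}-\mathbf{curl}\,\sigma(\bar{\mathbf y})\times\bar{\mathbf p}
+\mathbf{curl}\left(\sigma(\bar{\mathbf y}\times\bar{\mathbf p})\right)+\nabla\pi
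=\bar{\mathbf y}-\mathbf y_d&\mbox{in }\Omega,\\[1mm]
\dive\bar{\mathbf p}=0&\mbox{in }\Omega,\\[1mm]
\bar{\mathbf p}=0&\mbox{on }\Gamma
\end{array}\right.
\end{equation}
has exactly one weak solution $\bar p\in H^1(\Omega)$, and
\begin{equation}\label{VI}
(\bar p+\lambda\bar u,v-\bar u)\ge0\qquad\mbox{for all }v\in U_{ad}.
\end{equation}
\end{theorem}

\begin{remark}
The only property of $U_{ad}$ used in the proof is convexity. Condition
$(\ref{small})$ serves only to obtain the coercivity $(\ref{coercive})$ at $\bar y$,
which the proof in $\cite{A15}$ requires as well. No smallness is asked of the competing
controls.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminary results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Functional setting}
We write $(\cdot,\cdot)$ for the $L^2$ pairing, $\|\cdot\|_q$ and $\|\cdot\|_{1,q}$ for
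the norms of $L^q(\Omega)$ and $W^{1,q}(\Omega)$, and $|v|_{H^1}=\|\nabla v\|_2$. For a
plane field, $\curl v=\partial_1v_2-\partial_2v_1$ and $v^\perp=(-v_2,v_1)$. The
nonlinear term in (\ref{state}) is thus $\curl\sigma(y)\,y^\perp$. Set
$$
V=\{v\in H^1_0(\Omega)\mid\dive v=0\},\qquad W=V\cap H^2(\Omega).
$$
We equip $V$ with the norm $|\cdot|_{H^1}$. For $v\in V$ one has
$\|\curl v\|_2=|v|_{H^1}$ and $\|v\|_q\le S_q|v|_{H^1}$, $q=2,4$. The constants
$S_q$, $c$, $\kappa_1$, $\kappa_2$ depend only on $\Omega$.

We use the embeddings $H^2(\Omega)\subset W^{1,4}(\Omega)\subset L^\infty(\Omega)$, the
compact embedding $H^1(\Omega)\subset L^4(\Omega)$, and the Gagliardo--Nirenberg
inequalities
\begin{equation}\label{GN}
\|v\|_{H^2}\le c\|v\|_{H^1}^{1/2}\|v\|_{H^3}^{1/2},\qquad
\|v\|_{1,4}\le c\|v\|_{H^1}^{1/2}\|v\|_{H^2}^{1/2}.
\end{equation}
By these embeddings, multiplication by an element of $H^2(\Omega)\cap H^1_0(\Omega)$
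maps $H^1(\Omega)$ into $H^1_0(\Omega)$.

We also use the regularity theorem for the Stokes system in $C^{2,1}$ domains
\cite{AG94}: if $y\in V$ and $-\Delta y+\nabla\pi=g\in H^1(\Omega)$, then
$y\in H^3(\Omega)$ and $\|y\|_{H^3}\le c\|g\|_{H^1}$. It implies that
\begin{equation}\label{stokes}
\|y\|_{H^3}\le\kappa_1\|\Delta\curl y\|_2\qquad
\mbox{whenever }y\in V\mbox{ and }\Delta\curl y\in L^2(\Omega).
\end{equation}
Indeed, take $g=(\nabla\psi)^\perp$, where $\psi\in H^2(\Omega)\cap H^1_0(\Omega)$
solves $-\Delta\psi=\Delta\curl y$. Then $\|g\|_{H^1}\le c\|\Delta\curl y\|_2$, and
$g+\Delta y$ is curl free, hence a gradient because $\Omega$ is simply connected.

\subsection{Auxiliary results}
Let $b(\phi,z,v)=(\phi\cdot\nabla z,v)$, and recall that $b(y,v,v)=0$ for $y\in V$ and
$v\in H^1(\Omega)$. For $y,z\in W$ and $\phi\in V$, define
$$
T(y,z,\phi)=b(\phi,z,\sigma(y))-b(z,\phi,\sigma(y))
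=\left(\sigma(y),\,\phi\cdot\nabla z-z\cdot\nabla\phi\right).
$$
Clearly $T(y,z,z)=0$. Since
$\|\phi\cdot\nabla z-z\cdot\nabla\phi\|_2\le
\|\phi\|_4\|\nabla z\|_4+\|z\|_\infty|\phi|_{H^1}$, we also have
\begin{equation}\label{T_bound}
|T(y,z,\phi)|\le c(1+\alpha)\|y\|_{H^2}\|z\|_{1,4}|\phi|_{H^1}.
\end{equation}
Two further properties, which correspond to \cite[Lemmas 3.3 and 3.4]{A15}, follow from
one integration by parts each.

\begin{lemma}\label{lemma_T}
For $y\in V\cap H^3(\Omega)$, $z\in W$ and $\phi\in V$,
\begin{align}
T(y,z,\phi)&=\left(\curl\sigma(y)\,z^\perp,\phi\right),\label{T_curl}\\
|T(z,y,z)|&\le\left(S_4^2|y|_{H^1}+\kappa_2\alpha\|y\|_{H^3}\right)|z|_{H^1}^2.
\label{T_diag}
\end{align}
\end{lemma}

\begin{proof}
The function $g=z^\perp\cdot\phi$ lies in $H^1_0(\Omega)$, and
$(\partial_2g,-\partial_1g)=\phi\cdot\nabla z-z\cdot\nabla\phi$ because $z$ and $\phi$
are divergence free. Hence $T(y,z,\phi)=(\curl\sigma(y),g)$, which is (\ref{T_curl}).

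The field $h=z\cdot\nabla y-y\cdot\nabla z$ also lies in $H^1_0(\Omega)$, so
$T(z,y,z)=(z,h)+\alpha(\nabla z,\nabla h)$. Expanding, and dropping the vanishing terms
$b(y,z,z)$ and $b(y,\partial_kz,\partial_kz)$, we get
$$
T(z,y,z)=b(z,y,z)+\alpha\sum_{k=1}^2\left(\partial_kz\cdot\nabla y
+z\cdot\nabla\partial_ky-\partial_ky\cdot\nabla z,\ \partial_kz\right).
$$
The first term is bounded by $\|z\|_4^2|y|_{H^1}$, and the sum by
$c\left(\|\nabla y\|_\infty+\|\nabla^2y\|_4\right)|z|_{H^1}^2$. The Sobolev embeddings
give (\ref{T_diag}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{State equation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Existence of a state}
By (\ref{T_curl}) and de Rham's theorem, the constraint in $(P_\alpha)$ says exactly
that $y$ is a state for $u$ in the following sense.

\begin{definition}
A state for $u\in H(\curl;\Omega)$ is a field $y\in V\cap H^3(\Omega)$ such that
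\begin{equation}\label{weak_state}
\nu(\nabla y,\nabla\phi)+T(y,y,\phi)=(u,\phi)\qquad\mbox{for all }\phi\in V.
\end{equation}
\end{definition}

The next result is classical \cite{CO84,GS99}. We recall its proof, based on the
splitting of Girault and Scott, to show how the bounds depend on $\alpha$ and $\nu$. Put
$$
R(u)=\tfrac1\nu\left(S_2\|u\|_2+\alpha\|\curl u\|_2\right).
$$

\begin{proposition}\label{existence}
Every $u\in H(\curl;\Omega)$ has a state $y$ satisfying
\begin{equation}\label{state_bounds}
|y|_{H^1}\le R(u),\qquad\alpha\|y\|_{H^3}\le2\kappa_1R(u).
\end{equation}
\end{proposition}

\begin{proof}
We may assume $R=R(u)>0$. For a scalar $\omega\in L^2(\Omega)$, the Lax--Milgram lemma
gives a unique $y=Y(\omega)\in V$ with
\begin{equation}\label{split}
\nu(\nabla y,\nabla\phi)+(\omega y^\perp,\phi)=(u,\phi)\qquad\mbox{for all }\phi\in V.
\end{equation}
Since $v^\perp\cdot v=0$, we have $\nu|Y(\omega)|_{H^1}\le S_2\|u\|_2$ and
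$\nu|Y(\omega)-Y(\omega')|_{H^1}\le S_4^2R\|\omega-\omega'\|_2$. Let
$E_m\subset C_c^\infty(\Omega)$ be increasing finite dimensional spaces whose union is
dense in $W^{1,4}_0(\Omega)$. Define a continuous map $P_m:E_m\to E_m$ by
$$
(P_m\omega,\theta)=\nu(\omega,\theta)-\alpha(\omega,Y(\omega)\cdot\nabla\theta)
-(\nu\curl Y(\omega)+\alpha\curl u,\theta),\qquad\theta\in E_m.
$$
Then $(P_m\omega,\omega)\ge\nu\|\omega\|_2(\|\omega\|_2-R)$, so by Brouwer's theorem
$P_m$ has a zero $\omega_m$ with $\|\omega_m\|_2\le R$. Along a subsequence,
$\omega_m\to\omega$ weakly in $L^2(\Omega)$, and $Y(\omega_m)\to y$ weakly in $V$ and
strongly in $L^4(\Omega)$. The limits satisfy (\ref{split}), $\|\omega\|_2\le R$,
$|y|_{H^1}\le R$ and, as distributions,
$$
\nu\omega+\alpha\dive(\omega y)=\nu\curl y+\alpha\curl u.
$$
Taking the curl in (\ref{split}) gives $-\nu\Delta\curl y+\dive(\omega y)=\curl u$.
Comparing the two equations, we find $\omega=\curl y-\alpha\Delta\curl y$. Thus
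$\alpha\|\Delta\curl y\|_2\le2R$, and (\ref{stokes}) gives (\ref{state_bounds}).
Finally $\omega=\curl\sigma(y)$, so (\ref{split}) is (\ref{weak_state}).
\end{proof}

\subsection{Uniqueness and Lipschitz continuity}
To a state $y$ we attach the bilinear form
$$
a_y(z,\phi)=\nu(\nabla z,\nabla\phi)+T(y,z,\phi)+T(z,y,\phi),\qquad z\in W,\ \phi\in V.
$$
Let $y$ and $y'$ be states for $u$ and $u'$, and let $d=y'-y$. Subtracting the two
equations (\ref{weak_state}), we obtain the identity on which the proof rests:
\begin{equation}\label{difference}
a_y(d,\phi)+T(d,d,\phi)=(u'-u,\phi)\qquad\mbox{for all }\phi\in V.
\end{equation}
From now on, $\bar\kappa=(S_4^2+2\kappa_1\kappa_2)\max(1,S_2)$.

\begin{proposition}\label{stability}
Suppose that $u\in H(\curl;\Omega)$ satisfies
\begin{equation}\label{mu}
\mu:=\nu-\tfrac{\bar\kappa}{\nu}\left(\|u\|_2+\alpha\|\curl u\|_2\right)>0.
\end{equation}
Then $u$ has only one state $y$, and
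\begin{equation}\label{coercive}
a_y(z,z)\ge\mu|z|_{H^1}^2\qquad\mbox{for all }z\in W.
\end{equation}
For any $u'\in H(\curl;\Omega)$ and any state $y'$ for $u'$,
\begin{equation}\label{lipschitz}
\mu|y'-y|_{H^1}\le S_2\|u'-u\|_2.
\end{equation}
\end{proposition}

\begin{proof}
Let $y$ be a state given by Proposition \ref{existence}. Since $T(y,z,z)=0$, inequality
(\ref{coercive}) follows from (\ref{T_diag}) and (\ref{state_bounds}). Choosing $\phi=d$
in (\ref{difference}) then gives $\mu|d|_{H^1}^2\le(u'-u,d)$, hence (\ref{lipschitz}).
The case $u'=u$ shows that $y$ is the only state for $u$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Adjoint equation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section $u$ satisfies (\ref{mu}), $y$ is its state, and $f\in L^2(\Omega)$. The
adjoint equation is system (\ref{adjoint}) with $y$ in place of $\bar y$ and with
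right-hand side $f$.

\begin{definition}\label{def_adj}
A weak solution of the adjoint equation is a field $p\in V$ such that
\begin{equation}\label{weak_adj}
a_y(z,p)=(f,z)\qquad\mbox{for all }z\in W.
\end{equation}
\end{definition}
Written out, the left-hand side is
$$
\nu(\nabla p,\nabla z)+b(p,z,\sigma(y))-b(z,p,\sigma(y))
+b(p,y,\sigma(z))-b(y,p,\sigma(z)),
$$
so this is \cite[Definition 6.1]{A15}. Existence is an instance of Lions' variant of the
Lax--Milgram lemma \cite{L61}, whose short proof we repeat.

\begin{proposition}\label{adj_existence}
The adjoint equation has a weak solution.
\end{proposition}

\begin{proof}
By (\ref{T_bound}) and the Riesz theorem, there is a linear map $L:W\to V$ with
$a_y(z,\phi)=(\nabla Lz,\nabla\phi)$ for all $\phi\in V$. By (\ref{coercive}),
$\mu|z|_{H^1}\le|Lz|_{H^1}$. Hence $Lz\mapsto(f,z)$ is a well defined bounded linear
functional on the subspace $L(W)$ of $V$. Extend it to a bounded functional on $V$ and
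represent the extension by $p\in V$. Then $(f,z)=(\nabla Lz,\nabla p)=a_y(z,p)$ for all
$z\in W$.
\end{proof}

We now test (\ref{difference}) for the second time.

\begin{proposition}\label{key}
Let $w\in H(\curl;\Omega)$. For $0<\rho\le1$, let $y_\rho$ be a state for $u+\rho w$
given by Proposition $\ref{existence}$. Then every weak solution $p$ of the adjoint
equation satisfies
\begin{equation}\label{expansion}
(f,y_\rho-y)=\rho\,(w,p)+O(\rho^{5/4}).
\end{equation}
In particular, the weak solution is unique.
\end{proposition}

\begin{proof}
Set $d=y_\rho-y$. Since $p\in V$ and $d\in W$, we may take $\phi=p$ in
(\ref{difference}) and $z=d$ in (\ref{weak_adj}). This gives
$$
(f,d)=\rho\,(w,p)-T(d,d,p).
$$
Let $C$ denote constants independent of $\rho$. By (\ref{lipschitz}),
$\|d\|_{H^1}\le C\rho$. By (\ref{state_bounds}) and $R(u+\rho w)\le R(u)+R(w)$, we have
$\|d\|_{H^3}\le C$. The two inequalities (\ref{GN}) give in turn
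$\|d\|_{H^2}\le C\rho^{1/2}$ and $\|d\|_{1,4}\le C\rho^{3/4}$. By (\ref{T_bound}),
$$
|T(d,d,p)|\le c(1+\alpha)\|d\|_{H^2}\|d\|_{1,4}|p|_{H^1}\le C\rho^{5/4},
$$
which proves (\ref{expansion}).

The left-hand side of (\ref{expansion}) does not involve $p$. Two weak solutions
$p_1,p_2$ therefore satisfy $(w,p_1-p_2)=0$ for every $w\in H(\curl;\Omega)$, and the
choice $w=p_1-p_2$ shows that they coincide.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the main result}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Condition (\ref{small}) is (\ref{mu}) for $u=\bar u$, so $\bar y$ is the only state for
$\bar u$. Propositions \ref{adj_existence} and \ref{key}, applied with $f=\bar y-y_d$,
show that (\ref{adjoint}) has a unique weak solution $\bar p$.

Let $v\in U_{ad}$, put $w=v-\bar u$, and take $y_\rho$ as in Proposition \ref{key}.
Since $U_{ad}$ is convex, the pair $(\bar u+\rho w,y_\rho)$ is admissible for
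$(P_\alpha)$. By optimality, (\ref{expansion}) and (\ref{lipschitz}),
\begin{align*}
0&\le J(\bar u+\rho w,y_\rho)-J(\bar u,\bar y)\\
&=(\bar y-y_d,y_\rho-\bar y)+\lambda\rho\,(\bar u,w)
+\tfrac12\|y_\rho-\bar y\|_2^2+\tfrac\lambda2\rho^2\|w\|_2^2\\
&=\rho\,(\bar p+\lambda\bar u,v-\bar u)+O(\rho^{5/4}).
\end{align*}
Dividing by $\rho$ and letting $\rho\to0^+$ gives (\ref{VI}). This proves
Theorem \ref{main}.\hfill$\square$

\end{document}
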